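# Q-Learning in Multi-Agent Competition: Existence and Convergence from One Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leonardos, Piliouras and Spendlove showed that, in every weighted zero-sum polymatrix game, smooth Q-learning with positive exploration rates converges exponentially fast to a unique quantal response equilibrium (QRE). Their proof rests on Brouwer's fixed point theorem and on a structure theorem that makes the game pairwise constant-sum. We prove the full result, including its exact Lyapunov formula, in about a page and without either theorem. Evaluating the zero-sum condition at the midpoint of two profiles gives one identity. This identity shows both that a least-squares minimizer is a QRE and that the dynamics converge to it.

## 1 Introduction

Zero-sum polymatrix games extend two-player competition to networks [2]. Each agent uses one strategy against all of its neighbors, and payoffs are required to cancel only over the network as a whole. Such games can have many Nash equilibria with different payoffs. Leonardos, Piliouras and Spendlove [7, Theorem 4.1] proved that exploration restores a single prediction: if all agents explore, there is exactly one quantal response equilibrium (QRE), and smooth Q-learning approaches it exponentially fast.

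Their proof is a short Lyapunov computation supported by two outside results. Brouwer's theorem supplies the QRE, as in [9]. A transformation from [2], extended to weighted games, then replaces the game by one that is constant-sum on every edge, so that the payoff terms can be cancelled edge by edge. This suggests the following question.

*Can both the equilibrium and the convergence to it be derived directly from the zero-sum condition?*

**Model and Results.** We show that they can, in the full setting of [7]: any network, any positive weights and any positive, possibly unequal, exploration rates (Theorem 4.1). The proof has three steps.

1. The weighted total payoff is a quadratic form that vanishes at any two profiles and at their midpoint. Hence it vanishes at their difference. This gives the main identity (Lemma 4.2) without transforming the game.
2. We minimize the squared error in the QRE equations. By the same identity, a nonzero error could be reduced by moving in its own direction. Hence the minimizer is a QRE (Lemma 4.3).
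3. Along the dynamics, the derivative of the weighted KL-divergence from that QRE is the left-hand side of the identity. This gives the Lyapunov formula, the rate and uniqueness.

The third step is the computation of [7], and the simplification lies in the first two. We use only differential calculus, the attainment of minima on compact sets, and the basic existence theory of smooth differential equations.

**Other Related Works.** Gao and Pavel [3] had earlier proved convergence in monotone games with a common exploration rate, using a Bregman divergence and taking the equilibrium from Brouwer's theorem. Hussain, Belardinelli and Piliouras [5] rederive the convergence result of [7] from a theorem on weighted monotone games. That theorem is stated without a rate and imports existence from the theory of variational inequalities.

The cancellation behind Lemma 4.2 is known in the equivalent cross-sum form
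$$\sum\nolimits_k w_k\big[u_k(x_k,p_{-k})+u_k(p_k,x_{-k})\big]=0.$$
Kadan and Fu [6] give it for unweighted network zero-sum games with general edge payoffs. Both [7] and Ao, Cen and Chi [1] obtain the cancellation through the transformation of [2]. Recently, Ma [8, Proposition 2.1] gave a direct proof of existence and uniqueness of the QRE from Brouwer's theorem and the cross-sum identity. These two ingredients, followed by the computation of [7], form the shortest earlier route that we know. Here the cancellation takes one line, and using it a second time makes the fixed point theorem unnecessary.

The tools themselves are classical. Our first step is the parallelogram law. Solving an equation by minimizing its squared error is familiar from proofs of the inverse function theorem. Rosen [10] used the decrease of such an error to prove stability of gradient play in concave games, while obtaining existence from Kakutani's theorem. The error that we minimize is, up to weights, the loss proposed by Gemp, Marris and Piliouras [4] for computing equilibria. See also [12] for a related least-squares formulation.

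## 2 Game-Theoretic Preliminaries

A *polymatrix game* $\Gamma$ is played on a finite graph $(V,E)$. Agent $k\in V$ has a finite action set $S_k$ and chooses a point $x_k$ of the probability simplex $\Delta_k\subset\mathbb R^{S_k}$. Profiles $x=(x_k)_{k\in V}$ form the convex set $\Delta=\prod_k\Delta_k\subset\mathbb R^N$, where $N=\sum_k|S_k|$. We write $\Delta^\circ$ for the set of *interior* profiles, those with all coordinates positive.

An edge $[k,l]$ carries payoff matrices $A_{kl}$ and $A_{lk}$, and we put $A_{kl}=0$ for all other pairs. The reward vector and the payoff of agent $k$ are
$$r_k(x)=\sum\nolimits_l A_{kl}x_l,\qquad u_k(x)=x_k^\top r_k(x).$$

**Weighted Zero-Sum Polymatrix Games.** The game is *weighted* (or *rescaled*) *zero-sum* if there are weights $w_k>0$ such that
$$U(x):=\sum\nolimits_k w_k\,x_k^\top r_k(x)=0\qquad\text{for all }x\in\Delta. \tag{1}$$
Since each $r_k$ is linear, the formula for $U$ defines a quadratic form on all of $\mathbb R^N$.

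**Tangent Directions.** Let $Z$ be the subspace of vectors $d\in\mathbb R^N$ with $\sum_i d_{ki}=0$ for every $k$. It contains every difference of two profiles. The orthogonal projection $\Pi$ onto $Z$ subtracts from each block its arithmetic mean. Norms are Euclidean, and logarithms of vectors are taken coordinatewise.

## 3 Learning Model: Q-learning Dynamics

**Q-learning.** Given exploration rates $T_k>0$, the *Q-learning dynamics* studied in [7] are
$$\dot x_{ki}=x_{ki}\Big[r_{ki}(x)-x_k^\top r_k(x)-T_k\big(\ln x_{ki}-x_k^\top\ln x_k\big)\Big],\qquad i\in S_k,\ k\in V. \tag{2}$$
On $\Delta^\circ$ this vector field is smooth and takes values in $Z$. Each interior starting point therefore determines a unique maximal solution in $\Delta^\circ$. We collect the weighted, regularized rewards in a map $F=(F_k)_{k\in V}$, where
$$F_k(x):=w_k\big(r_k(x)-T_k\ln x_k\big).$$
In this notation, (2) reads
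$$w_k\,\dot x_{ki}/x_{ki}=F_{ki}(x)-x_k^\top F_k(x). \tag{3}$$

**Quantal Response Equilibria.** A profile $p$ is a *QRE* [9] if
$$p_{ki}=\frac{\exp(r_{ki}(p)/T_k)}{\sum_{j\in S_k}\exp(r_{kj}(p)/T_k)}\qquad\text{for all } i\in S_k,\ k\in V.$$
Taking logarithms, this says that $p$ is interior and that each block $F_k(p)$ has equal coordinates. Thus
$$p\text{ is a QRE}\iff p\in\Delta^\circ\ \text{ and }\ \Pi F(p)=0. \tag{4}$$
By (3), the QRE are exactly the interior rest points of the dynamics.

## 4 Existence and Convergence in Weighted Zero-Sum Polymatrix Games

As in [7], we measure the distance to equilibrium by relative entropy.

**Definition 1 (KL-divergence).** For positive probability vectors $a,b$ and profiles $p,x\in\Delta^\circ$, let
$$D(a\,\|\,b)=\sum\nolimits_i a_i\ln(a_i/b_i),\qquad D_w(p\,\|\,x)=\sum\nolimits_k w_k\,D(p_k\,\|\,x_k).$$

Applying $-\ln z\ge 1-z$ to $z=\sqrt{b_i/a_i}$, and then using $\sqrt{a_i}+\sqrt{b_i}\le2$, gives the standard bound
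$$D(a\,\|\,b)\ \ge\ 2\sum\nolimits_i\big(a_i-\sqrt{a_ib_i}\big)\ =\ \sum\nolimits_i\big(\sqrt{a_i}-\sqrt{b_i}\big)^2\ \ge\ \tfrac14\|a-b\|^2. \tag{5}$$

**Main Result.** The following is Theorem 4.1 of [7], with the rate written out.

**Theorem 4.1 (Convergence of Q-learning).** *Let $\Gamma$ be a weighted zero-sum polymatrix game, let all exploration rates $T_k$ be positive, and put $T_{\min}=\min_kT_k$. Then $\Gamma$ has exactly one QRE $p$. Every solution of (2) with $x(0)\in\Delta^\circ$ exists and stays interior for all $t\ge0$, and it satisfies*
$$\frac{d}{dt}D_w(p\,\|\,x(t))=-\sum\nolimits_k w_kT_k\big[D(p_k\,\|\,x_k)+D(x_k\,\|\,p_k)\big]. \tag{6}$$
*Moreover, $x(t)$ converges to $p$ exponentially fast:*
$$\tfrac14\sum\nolimits_k w_k\|x_k(t)-p_k\|^2\ \le\ D_w(p\,\|\,x(t))\ \le\ e^{-T_{\min}t}\,D_w(p\,\|\,x(0)). \tag{7}$$

*Proof.* We use one identity and one consequence of it. Both are proved immediately after the theorem.

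**Lemma 4.2.** *For all $x,p\in\Delta^\circ$,*
$$(x-p)^\top\big[F(x)-F(p)\big]=-\sum\nolimits_k w_kT_k\,(x_k-p_k)^\top(\ln x_k-\ln p_k). \tag{8}$$

**Lemma 4.3.** *The function $\|\Pi F\|^2$ attains its minimum on $\Delta^\circ$, and every minimizer is a QRE.*

Let $p$ be a QRE, which exists by Lemma 4.3, and let $x(t)$ be a maximal solution in $\Delta^\circ$. By (3),
$$\frac{d}{dt}D_w(p\,\|\,x)=-\sum_{k,i}w_k\,p_{ki}\frac{\dot x_{ki}}{x_{ki}}=(x-p)^\top F(x)=(x-p)^\top\big[F(x)-F(p)\big].$$
The last step holds because $x-p\in Z$ and $\Pi F(p)=0$. Lemma 4.2 now gives (6), since by definition
$$(x_k-p_k)^\top(\ln x_k-\ln p_k)=D(p_k\,\|\,x_k)+D(x_k\,\|\,p_k).$$

Divergences are nonnegative by (5), so the right-hand side of (6) is at most $-T_{\min}D_w(p\,\|\,x)$. Hence $e^{T_{\min}t}D_w(p\,\|\,x(t))$ is nonincreasing, which together with (5) gives (7).

Because $p$ is interior, $D_w(p\,\|\,x)\to\infty$ when any coordinate of $x$ tends to $0$. By (7), the solution therefore stays in a compact subset of $\Delta^\circ$, and so it exists for all $t\ge0$. Finally, any QRE is a constant interior solution, so by (7) it equals $p$. $\square$

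*Proof of Lemma 4.2.* By (1), the quadratic form $U$ vanishes at $x$, at $p$ and at their midpoint. The parallelogram law gives
$$U(x-p)=2U(x)+2U(p)-4U\Big(\frac{x+p}{2}\Big)=0.$$
Since each $r_k$ is linear, the rewards contribute exactly $U(x-p)$ to the left-hand side of (8). The logarithms contribute the right-hand side. $\square$

*Proof of Lemma 4.3.* Let $R$ bound all $|r_{ki}|$ on $\Delta$. Given $x\in\Delta^\circ$ and $k\in V$, choose $j$ with $x_{kj}\ge1/|S_k|$. The projection $\Pi$ preserves differences of coordinates within a block, so for every $i\in S_k$,
$$2\|\Pi F(x)\|\ \ge\ F_{ki}(x)-F_{kj}(x)\ \ge\ w_k\Big(T_k\ln\frac{1}{|S_k|\,x_{ki}}-2R\Big).$$
Thus the continuous function $\|\Pi F\|^2$ tends to infinity at the boundary of the compact set $\Delta$, and so it attains its minimum on $\Delta^\circ$.

Let $p$ be a minimizer and put $d=\Pi F(p)$. Since $d\in Z$, the point $p+sd$ lies in $\Delta^\circ$ for small $|s|$. Therefore
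$$0=\frac12\,\frac{d}{ds}\Big|_{s=0}\|\Pi F(p+sd)\|^2=\lim_{s\to0}\frac{d^\top\big[F(p+sd)-F(p)\big]}{s}=-\sum_{k,i}w_kT_k\frac{d_{ki}^2}{p_{ki}}.$$
The second equality uses $\Pi^\top d=d$. The third is (8) with $x=p+sd$, divided by $s^2$, in the limit $s\to0$. Hence $d=0$, and $p$ is a QRE by (4). $\square$

**Vanishing Exploration.** Lemma 4.3 also yields Nash equilibria. At a QRE, the number $c_k=r_{ki}(p)-T_k\ln p_{ki}$ does not depend on $i$. Hence $r_{ki}(p)\le c_k$ for all $i$, while
$$u_k(p)=c_k+T_k\,p_k^\top\ln p_k\ \ge\ c_k-T_k\ln|S_k|.$$
So agent $k$ gains at most $T_k\ln|S_k|$ by deviating. As all rates tend to zero, the QRE have a limit point in $\Delta$, and every such point is a Nash equilibrium. For two agents this is von Neumann's minimax theorem [11]. The existence claim in Theorem 4.1 thus contains the minimax theorem, which the argument above derives rather than assumes.

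## 5 Conclusions

The convergence theorem for Q-learning in weighted zero-sum polymatrix games needs neither a fixed point theorem nor a decomposition of the game along its edges. The zero-sum condition enters once, through the parallelogram law, and gives identity (8). Applied near a minimizer of $\|\Pi F\|^2$, this identity produces the equilibrium. Applied along a trajectory, it gives the Lyapunov formula, exponential convergence and uniqueness.
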